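# Proper Learning of Tensor Rings Is Hard at Constant Rank and Constant Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor rings, or matrix product states with periodic boundary conditions, are a standard model for high-order tensors and quantum states. Known efficient learners for rings of rank $D$ are improper: they return a tensor train of rank $D^2$. Whether a ring of rank $D$ can be returned in polynomial time, for fixed rank and accuracy, was recently left open. This paper shows that it cannot unless $\mathsf{NP}\subseteq\mathsf{BQP}$, even when the unknown $n$-qubit state is itself a ring with a short rational description. The result follows from a gap theorem: for every sufficiently large constant $D$, it is NP-hard to decide whether a given tensor train is within $2^{-n^c}$ of a rank-$D$ ring or at constant relative distance from all such rings. We also prove, without any complexity assumption, that some rings have no constant-error approximation of the same rank with polynomially many bits. Finally, we give a proper agnostic learner whose running time is polynomial in $n$ and in the condition number of the competing rings. The dependence on the condition number cannot be made polylogarithmic unless $\mathsf{NP}\subseteq\mathsf{BQP}$.

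**Index Terms.** Tensor ring decomposition, matrix product states, proper learning, hardness of approximation.

## I. Introduction

A tensor with $n$ binary indices has $2^n$ entries, so learning it efficiently requires a compact model. The tensor train (TT) model writes every entry as a product of small matrices between two boundary vectors [1]. The tensor ring (TR) model replaces the boundary vectors by a trace [2]. In physics these are the matrix product states with open and periodic boundary conditions [3]. Opening a ring into a train may square its rank, which raises the number of parameters from $O(nD^2)$ to $O(nD^4)$. One therefore wants *proper* learners, whose output is again a ring of rank $D$.

For trains, proper learning is well understood. In [1], Oseledets showed that successive singular value truncations give a quasi-optimal train of any prescribed rank. In [4], Cramer et al. reconstructed a low-rank train from polynomially many copies of the corresponding state. Bakshi et al. [5] gave an improper agnostic learner for trains, and Caro et al. [6] treated more general networks. Most recently, Cedillo Vayson de Pradenne and Cotler [7] obtained proper agnostic learners for trains and bounded-degree trees, with running time polynomial in $n$ for fixed rank and accuracy. For rings their algorithm returns a train of rank $D^2$, and they left the proper case open [7, Sec. 3].

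Rings are known to be awkward. They do not form a closed set [8], and the usual rounding procedure can miss the minimal rank [9]. Neither fact prevents a learner from reaching a fixed accuracy. Hardness of exact decomposition would not prevent it either, because a learner may ignore any small part of its target.

In this paper, we answer the question by constructing targets whose hard part cannot be ignored. Our contributions are the following.

1. We prove that approximation by rings of constant rank is NP-hard with a constant gap. Hence proper learning at constant error is intractable even in the realizable case.
2. We prove unconditionally that a constant-error approximation of a ring, by a ring of the same rank, may need a doubly exponential condition number.
3. We give a proper agnostic learner for rings with polynomially bounded condition number.

Section II fixes the notation. Section III states the lower bounds and compares them with earlier results. Section IV describes the reduction and the learning algorithm. All proofs are in the appendices.

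## II. Notations and Preliminaries

### A. Notations

We identify $(\mathbb C^2)^{\otimes n}$ with the functions on $\{0,1\}^n$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. The standard basis vectors are $\mathbf e_i$, and $[m]=\{1,\dots,m\}$. The fidelity of nonzero vectors is $F(\phi,\psi)=|\langle\phi,\psi\rangle|^2/(\|\phi\|^2\|\psi\|^2)$.

The $n$ indices are called *sites*, and *cut* $k$ separates sites $k$ and $k+1$. Given matrices $A_k(0),A_k(1)$ and a binary word $w$ on consecutive sites, $A(w)$ is the corresponding ordered product. The rank $D$ is fixed throughout, and hidden constants may depend on it.

### B. Tensor Preliminaries

**Definition 1 (Rings and trains [1], [2]).** The set $\mathrm{TR}_D$ consists of the tensors
$$\phi(x)=\operatorname{tr}\big(A_1(x_1)\cdots A_n(x_n)\big),\qquad A_k(0),A_k(1)\in\mathbb C^{D\times D}.$$
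The pairs $A_k$ are the *cores*. A train of rank $D$ has the form $u^\top A_1(x_1)\cdots A_n(x_n)v$.

The unfolding of a ring at any cut has rank at most $D^2$ [2], so the ring is a train of rank $D^2$.

**Definition 2 (Conditioning).** A core is *contractive* if $A_k(0)A_k(0)^*+A_k(1)A_k(1)^*\preceq I$. For $\kappa\ge1$, a ring is *$\kappa$-conditioned* if some multiple of it has contractive cores and norm at least $1/\kappa$.

**Remark 1.** Every nonzero train is $1$-conditioned, by its canonical form. A nonzero ring whose core entries have $b$-bit rational real and imaginary parts is $2^{O(nb)}$-conditioned. Indeed, clearing denominators gives a tensor of norm at least $1$, and dividing each core by $2^{O(b)}$ then makes it contractive.

## III. Proper Learning of Tensor Rings

### A. Problem Formulation

A *proper agnostic learner* with error $\varepsilon$ receives copies of an $n$-qubit state $\rho$. With probability at least $2/3$, it outputs cores of a nonzero $\phi\in\mathrm{TR}_D$ whose score $\langle\phi|\rho|\phi\rangle/\|\phi\|^2$ is within $\varepsilon$ of the supremum over $\mathrm{TR}_D$. The real and imaginary parts of the core entries are rationals written in binary.

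In the *realizable* case, $\rho$ is promised to be the pure state of a ring $\psi\in\mathrm{TR}_D$. The goal is then $F(\phi,\psi)\ge1-\varepsilon$.

Below, $D_0$ is an absolute constant, $D\ge D_0$ is fixed, and $\varepsilon_D=1/(100D^4)$.

### B. Hardness at Constant Error

**Theorem 1.** *There are $c,C>0$ for which the following problem is NP-hard. Given a nonzero train $\psi$ of order $n$ and rank $D^2$ with rational cores, distinguish between two cases:*

- *(Yes) Some $\phi\in\mathrm{TR}_D$ with rational core entries of at most $n^C$ bits satisfies $\|\phi-\psi\|\le2^{-n^c}\|\psi\|$.*
- *(No) Every $\phi\in\mathrm{TR}_D$ satisfies $\|\phi-\psi\|\ge\|\psi\|/(6D^2)$.*

The No case places no restriction on the cores. Unless $\mathsf P=\mathsf{NP}$, the theorem rules out polynomial-time rounding to rank $D$ with error $\operatorname{poly}(n)\cdot\mathrm{OPT}+\|\psi\|/(7D^2)$, where $\mathrm{OPT}$ is the distance from $\psi$ to $\mathrm{TR}_D$. It also answers the question left open in [7].

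**Theorem 2.** *If $\mathrm{TR}_D$ has a proper realizable learner with error $\varepsilon_D$ and running time $\operatorname{poly}(n)$, then $\mathsf{NP}\subseteq\mathsf{BQP}$. For every fixed $\nu>0$, this remains true if the target is promised to be $2^{n^\nu}$-conditioned and to have rational core entries of at most $n^\nu$ bits.*

### C. Unconditional Lower Bound

In Theorem 2 a short answer exists but is hard to find. For general rings, a short answer need not exist.

**Theorem 3.** *There is $c>0$ such that, for infinitely many $n$, some $\psi\in\mathrm{TR}_D$ has the following property. No $\phi\in\mathrm{TR}_D$ with $F(\phi,\psi)\ge1-\varepsilon_D$ is $2^{2^{n^c}}$-conditioned. In particular, a proper realizable learner with error $\varepsilon_D$ must output $2^{n^{\Omega(1)}}$ bits on $\psi$.*

Theorems 1–3 are proved in Appendix C.

### D. Comparisons with Previous Work

1. Bakshi et al. [5] proved hardness of proper agnostic learning for product states at inverse-polynomial error. For trains of fixed rank, the problem is tractable if the target is realizable [4] or the error is constant [7]. Theorem 2 holds under both restrictions at once.
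2. Classical NP-hardness results for tensor rank and approximation [10], [11] use growing mode sizes. In Theorem 1, the mode size, both ranks and the gap are constants.
3. Non-closedness [8] shows that the condition number may diverge as the error tends to zero. Theorem 3 gives doubly exponential growth at a fixed error.
4. The algorithms in [12] and [13] enlarge the rank or assume a smoothed instance, respectively. Theorem 1 shows that some relaxation is necessary for tensors of high order.

Our lower bounds concern outputs of rank $D$. We have not optimized $D_0$ or $\varepsilon_D$.

## IV. The Reduction and a Learning Algorithm

### A. Coloured Diagrams

Both lower bounds pass through a constraint problem on small matrices.

**Definition 3 (Diagram).** A diagram with $m\ge2$ colours and width $h\ge1$ has $h$ registers of dimension one and $h$ of dimension two. Each register initially holds a fresh vertex, which inherits its dimension $d_v$. The diagram is a list of instructions of two kinds.

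- $\mathrm{new}(b)$ replaces the vertex in register $b$ by a fresh one.
- An *edge instruction* adds an edge $e:u\to v$ between the current vertices of two different registers. It specifies a colour $a(e)\in[m]$ and a rational $d_u\times d_v$ label $N_e$ with $\|N_e\|\le10$.

The resulting graph must have no directed walk of more than five edges.

**Definition 4 (Realization).** A *$\delta$-realization* consists of complex matrices $M_e$ and invertible $d_v\times d_v$ *frames* $G_a(v)$, $a\in[m]$, such that
$$\big\|G_a(u)^{-1}M_eG_a(v)-\mathbf 1[a=a(e)]N_e\big\|\le\delta$$
for every edge $e:u\to v$ and every colour $a$. Its *height* is the largest norm of a frame or an inverse frame.

The next theorem is the main technical result.

**Theorem 4.** *Fix $m$, $h$, $\delta_0>0$ and $D\ge4m+3h$. A diagram can be mapped in polynomial time to a rational train $\psi$ of rank $D^2$ with $1\le\|\psi\|\le1.5D$. Its order $n$ is at least the number of instructions and at most polynomial in it. Moreover, for a constant $C$:*

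*(a) A $\delta$-realization of height $\Gamma$, with $0<\delta\le n^{-C}$, yields $\phi\in\mathrm{TR}_D$ with $\|\phi-\psi\|\le n^C\delta$. The core entries have modulus $(\Gamma/\delta)^{O(n)}$, and they are real if the realization is real.*

*(b) Any $\phi\in\mathrm{TR}_D$ with $\|\phi-\psi\|\le1/(4D)$ yields a $\delta_0$-realization. If $\phi$ is $\kappa$-conditioned, the frames at one-dimensional vertices have modulus between $(n\kappa)^{-C}$ and $(n\kappa)^C$.*

The proof is in Appendix A. The closing bond of the ring carries a colour, and all colours must share the same cores. Wherever an unfolding has the largest possible rank $D^2$, this sharing forces the relations of Definition 4.

A single run through the diagram would give each instruction only a small weight, so a learner could discard one. We therefore repeat the diagram in $m+1$ nested loops, and colour $a$ reuses its weight along loop $a$. On a typical repetition, every one of the $D^2$ directions then has much more weight than the error that can be spent there.

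Appendix B constructs the two families of diagrams that we need.

**Lemma 1.** *There are absolute constants $m,h,\delta_0$ and a polynomial-time map from PARTITION instances of sufficiently large bit length $B$ to diagrams with $\Theta(B)$ instructions, with the following properties. A Yes instance has a real $O(2^{-B})$-realization of height $2^{O(B^2)}$. A No instance has no $\delta_0$-realization.*

**Lemma 2.** *For every $L$, there is a three-colour diagram of bounded width with $\Theta(L)$ instructions that has a $\delta$-realization for every $\delta>0$. In each $\frac13$-realization, some one-dimensional frame $G$ satisfies $\big|\log_2|G|\big|\ge2^L/4$.*

### B. Learning Well-Conditioned Rings

**Theorem 5.** *Fix any $D\ge1$ and $\varepsilon>0$. Given $\kappa$ and $\operatorname{poly}(n)$ copies of $\rho$, one can find in time $\operatorname{poly}(n,\kappa)$, with probability at least $2/3$, a ring in $\mathrm{TR}_D$ whose score is at least that of every $\kappa$-conditioned ring minus $\varepsilon$.*

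The algorithm, given in Appendix D, combines the compression of [7] with dynamic programming in the style of [7], [14], [15]. Since a ring has no normalizing canonical form, the program also tracks its norm. By Theorem 2, the running time cannot be improved to $\operatorname{poly}(n,\log\kappa)$ unless $\mathsf{NP}\subseteq\mathsf{BQP}$.

## V. Conclusions

Closing a train into a ring makes proper learning intractable, even for qubits, constant rank, constant error and realizable targets. The obstruction disappears when the condition number is polynomial. Two questions remain open: whether hardness already holds at $D=2$, and whether it persists for output ranks strictly between $D$ and $D^2$.

## Appendix A: Proof of Theorem 4

### A. Construction

Call the vertices of the given diagram *original*. Append an instruction $\mathrm{new}(b)$ for every register $b$, so that every original vertex is eventually replaced.

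Partition the coordinates of $\mathbb C^D$ into *cells*. The registers are cells and occupy $3h$ coordinates. All other cells have dimension one and are called *hubs*. Among them are $s_a,t_a$ for $a\in[m]$. The remaining hubs are *permanent* and include $\mathrm{in}_a,\mathrm{out}_a$ for $a\in[m]$. Let $P_b$ project onto cell $b$.

A *program* is a sequence of sites of three kinds. Each site has matrices $N^a(0),N^a(1)$ for every colour $a$.

| Site | $N^a(0)$ | $N^a(1)$ |
|---|---|---|
| probe of $b$ | $I-P_b$ | $P_b$ |
| clearing of $b$ | $I-P_b$ | $0$ |
| jump $b\to b'$ with colour $a'$ and weight $W$ | $I$ | $\mathbf 1[a=a']W$ in block $(b,b')$, zero elsewhere |

A *token* is a cell during a maximal stretch of sites in which it is not cleared. A word with $N^a(w)\ne0$ describes a path that stays in a token until it takes a colour-$a$ jump, signalled by the bit $1$. The probe bits report where the path is. A *sweep* probes every cell once.

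Let $K$ and $T$ be powers of four, chosen below. We use two operations on a register $b$.

- To *load* $b$, clear it. Then, for each colour $a$ and coordinate $i$ of $b$, add a colour-$a$ jump $s_a\to b$ with weight $(KT^a)^{-1/2}\mathbf e_i^\top$.
- To *dump* $b$, add for each $a$ and $i$ a colour-$a$ jump $b\to t_a$ with weight $\mathbf e_i$.

A *copy* of the diagram starts with a sweep and loads every register. For each instruction, it then performs a sweep followed by the code of that instruction. The code of $\mathrm{new}(b)$ dumps and then loads $b$. The code of an edge $e$ is one jump with colour $a(e)$ and weight $N_e$. Finally, the copy performs a sweep and dumps every register.

A *checkpoint* is the cut just before any sweep of a copy other than its first. Checkpoints and the ends of their sweeps are called *marked* cuts.

A level-$0$ block is a copy. For $j\in[m]$, a level-$j$ block consists of an opening, $T$ blocks of level $j-1$ (its children), and a closing. The single level-$(m+1)$ block consists of $T$ blocks of level $m$. The program is this block followed by a final sweep. There are
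$$\beta_j=T^{m+1-j}$$
blocks of level $j$.

The opening of a level-$j$ block has three steps.

1. Clear $s_j$ and add a colour-$j$ jump into it. If the block is a first child, this is an *entry* from $\mathrm{in}_j$ with weight $\beta_{j+1}^{-1/2}$. Otherwise it is a *link* from $t_j$ with weight $\omega_j$.
2. Clear $t_j$ and add a colour-$j$ jump $s_j\to t_j$ with weight $1$.
3. For each $a\ne j$, add colour-$a$ entries $\mathrm{in}_a\to s_j$ and $\mathrm{in}_a\to t_j$ with weight $\beta_j^{-1/2}$.

The closing also has three steps, and all its weights are $1$.

1. Add a colour-$j$ jump $s_j\to t_j$.
2. For each $a\ne j$, add colour-$a$ *exits* $s_j\to\mathrm{out}_a$ and $t_j\to\mathrm{out}_a$.
3. If the block is a last child, add a colour-$j$ exit $t_j\to\mathrm{out}_j$.

A *passage* is a colour-$a$ path from $s_a$ to $t_a$ within a level-$a$ block. It is either one of the two direct jumps, or a load followed by at most five edges and a dump. Let $K_a$ be the total squared amplitude of the latter passages in one copy, with the factor $(KT^a)^{-1/2}$ omitted. This number is at most polynomial in the number of instructions.

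Let $K$ be the least power of four with $K\ge\max(1,K_1,\dots,K_m)$. A level-$a$ block contains $T^a$ copies, so its passages have total squared amplitude
$$z_a=2+K_a/K\in[2,3].$$
Take $T/K$ to be a sufficiently large constant depending on $D$ and $\delta_0$. Choose rational $\omega_a>0$ with
$$1\le\omega_a^2z_a\le1+1/T.\tag{1}$$

Finally, add a head and a tail of $D$ sites each. Encode $\alpha\in[D]$ by the word with a single $1$ in position $\alpha$, and put $a(\alpha)=\min(\alpha,m)$. With $\iota$ the indicator vector of the permanent cells, define
$$\psi(\alpha,x,\alpha')=\mathbf 1[\alpha=\alpha']\;\iota^\top N^{a(\alpha)}(x)\,\iota,$$
and set $\psi=0$ on all other heads and tails.

This is a train with the $D^2$ states $q=(i,\alpha)$. In the program its matrices are $N(w)=\bigoplus_\alpha N^{a(\alpha)}(w)$. Its size is polynomial, and $n\ge T^{m+1}$.

### B. Properties of the Target

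At a cut $k$ of the program, write $\psi=\sum_q\ell_{k,q}\otimes r_{k,q}$. For $q=(i,\alpha)$, the prefix and suffix vectors are
$$\ell_{k,q}=\sum_x\big(\iota^\top N^{a(\alpha)}(x)\big)_i|\alpha,x\rangle,\qquad r_{k,q}=\sum_y\big(N^{a(\alpha)}(y)\iota\big)_i|y,\alpha\rangle.$$
We assign a level $j(q)$ to each hub state. If $i$ is permanent, $j(q)=m+1$. If $i\in\{s_j,t_j\}$, then $j(q)=j+1$ when $a(\alpha)=j$, and $j(q)=j$ otherwise.

**Lemma 3.**

1. *We have $1\le\|\psi\|\le1.5D$.*
2. *There is $1\le H\le\operatorname{poly}(n)$ such that $\sum_w\|N^a(w)\|^2\le H^2$ for every colour and every interval of the program.*
3. *At a marked cut, the Gram matrix of the $D^2$ suffix vectors is at least $I$.*
4. *At the first cut of a copy, $r_q=0$ for register states. For a hub state, $r_q$ is orthogonal to the other suffix vectors, $\|r_q\|\ge1$, and $\|\ell_q\|^2\ge1/\beta_{j(q)}$. If the hub is not permanent, every suffix in the support of $r_q$ takes its last jump inside the level-$j(q)$ block containing the copy.*

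*Proof.* Different jump sequences give different words, so their squared amplitudes add. A complete colour-$a$ path has one of three forms.

- It stays in a permanent cell. These paths contribute at most $D-2m$.
- It enters $s_j$ or $t_j$, for some $j\ne a$, and exits at the end of the same level-$j$ block. These contribute $2(m-1)$.
- It enters $s_a$, makes $T$ passages joined by links, and exits within one level-$(a+1)$ block. These contribute $z_a(\omega_a^2z_a)^{T-1}<9$.

Thus $1\le\|\psi\|^2\le D(D+7)\le2D^2$, which proves part 1.

A word with nonzero product is determined by its starting cell and its jumps. A path without links has at most nine jumps. Any other path has at most eight jumps before its first link and at most eight after its last link. Once these jumps and the two links are fixed, (1) bounds the total squared amplitude of the middle part by a constant. This proves part 2.

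A suffix determines $\alpha$ through its tail. It also determines the cell at the cut, through its first jump or, if there is none, through the final sweep. Suffix vectors with different cells or different $\alpha$ are therefore orthogonal.

Consider colour $a$ at a cut of a copy. The squared suffix norm from $t_a$ is a power of $\omega_a^2z_a$, hence at least $1$. The same lower bound holds from $s_a$, by the direct jump in the closing. From any other hub, the path can stay or exit with amplitude $1$. At a marked cut, take a register coordinate $i$. The suffixes whose first jump dumps $i$ occur for no other coordinate, and they contribute squared norm at least $1$. This proves part 3.

After the first cut of a copy, each register is cleared before any jump leaves it. Its suffix vectors at that cut therefore vanish. By (1) and the direct jump in the opening, the squared prefix norms at $s_a$ and $t_a$ are at least $1/\beta_{a+1}$. They equal $1/\beta_j$ at $s_j,t_j$ for $j\ne a$, and they are at least $1$ at permanent cells. The location of the last jump follows from the three forms above. ∎

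### C. Proof of Part (a)

We suppress jumps of the wrong colour by powers of a large parameter, as in tensor degenerations [16]. We first assign a position $p\in\mathbb Z^m$ to every token.

Put $\lambda_j=(4T)^j$. The top block has centre $0$. For $j\in[m]$ and $0\le i<T$, the $i$th child of a level-$(j+1)$ block has its parent's centre plus $3i\lambda_j\mathbf e_j$. The positions are as follows.

- A register token lies at the centre of its level-$1$ block.
- The tokens of $s_j$ and $t_j$ created by a level-$j$ block lie at its centre minus and plus $\lambda_j\mathbf e_j$, respectively.
- The cells $\mathrm{in}_a$ and $\mathrm{out}_a$ lie at $-2\lambda_{m+1}\mathbf e_a$ and $2\lambda_{m+1}\mathbf e_a$.
- All other tokens lie at $0$.

For a jump $u\to v$, let $\Delta=p(v)-p(u)$. Edge jumps have $\Delta=0$. Every other colour-$a$ jump satisfies
$$\Delta_a\ge\Delta_c+1\qquad(c\ne a).\tag{2}$$
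For loads and dumps, $\Delta_a=\lambda_a$ and all other coordinates have smaller modulus. For links and direct jumps, $\Delta$ is $\lambda_a\mathbf e_a$ or $2\lambda_a\mathbf e_a$. For entries and exits, (2) holds because all coordinates of nonpermanent tokens have modulus below $\lambda_{m+1}$.

Put $\tau=\Gamma^4/\delta$ and $\tilde G_a(v)=\tau^{p_a(v)}G_a(v)$. Here $G_a(v)=I$ for tokens that are not original vertices. The cores $A_k$ copy the program matrices, except for the bit $1$ at a jump. There we use the block $M_e$ for an edge jump. For any other colour-$a$ jump $u\to v$ with weight $W$, we use $\tilde G_a(u)W\tilde G_a(v)^{-1}$.

Let $\tilde G_c[k]$ be the block-diagonal matrix of scaled colour-$c$ frames at cut $k$, and put
$$\tilde N_k^c(x)=\tilde G_c[k-1]^{-1}A_k(x)\tilde G_c[k].$$
This equals $N_k^c(x)$ except for the bit $1$ at a jump. At an edge jump, the difference has norm at most $\delta$. At any other colour-$a$ jump we have $\|W\|\le1$. The difference is then zero if $c=a$, and otherwise has norm at most $\Gamma^4\tau^{\Delta_c-\Delta_a}\le\delta$ by (2).

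At site $i$ of the head and of the tail, take $A(1)=\mathbf e_i\mathbf e_i^\top$ and $A(0)=I-A(1)$. The product is $\mathbf e_\alpha\mathbf e_\alpha^\top$ on the word encoding $\alpha$ and zero on all other words. After the head, insert the matrix whose row $\alpha$ is $\iota^\top\tilde G_{a(\alpha)}[D]^{-1}$. Before the tail, insert the matrix whose column $\alpha$ is $\tilde G_{a(\alpha)}[n-D]\iota$. Absorb both into adjacent cores. The resulting ring is
$$\phi(\alpha,x,\alpha')=\mathbf 1[\alpha=\alpha']\;\iota^\top\tilde N^{a(\alpha)}(x)\,\iota.$$

Expand the product according to the set of sites at which $\tilde N-N$ is used. Lemma 3(2) gives
$$\|\phi-\psi\|\le D^{3/2}\sum_{j\ge1}\binom nj\delta^jH^{j+1}\le2D^{3/2}nH^2\delta$$
whenever $nH\delta\le1$. The bound on the entries follows from $\lambda_{m+1}=O(n)$. ∎

### D. Proof of Part (b)

Let $\phi$ have cores $A_k$, and put $\chi=\phi-\psi$.

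**Step 1: choosing a copy.** As in the analysis of train truncation [1], we use nested projections. Let $\Pi_k$ project orthogonally onto $(\mathbb C^2)^{\otimes k}\otimes\operatorname{span}_q r_{k,q}$. For $k<k'$,
$$r_{k,q}=\sum_{w,q'}N(w)_{qq'}\,|w\rangle\otimes r_{k',q'}.\tag{3}$$
Hence the $\Pi_k$ increase with $k$, and all of them fix $\psi$. For a copy with first cut $k_0$ and last cut $k_1$, put $\gamma=\|(\Pi_{k_1}-\Pi_{k_0})\phi\|$. The sum of $\gamma^2$ over the $\beta_0$ copies is at most $\|\chi\|^2$.

At $k_0$ and at marked cuts, write $\Pi_k\phi=\sum_q\theta_{k,q}\otimes r_{k,q}$, with $\theta_{k,q}=0$ when $r_{k,q}=0$. Let $\Theta_k$ have the columns $\theta_{k,q}$.

For a hub state, Lemma 3(4) gives
$$\theta_{k_0,q}-\ell_{k_0,q}=(I\otimes r_{k_0,q}^\top)\chi\,/\,\|r_{k_0,q}\|^2.$$
Its norm is at most that of $\chi$ restricted to words whose suffix lies in the support of $r_{k_0,q}$. For a nonpermanent hub, these words take their last jump in the level-$j(q)$ block containing the copy. Different blocks of that level define disjoint sets of words. Thus the average over copies of $\beta_{j(q)}\|\theta_{k_0,q}-\ell_{k_0,q}\|^2$ is at most $\|\chi\|^2$. For permanent hubs this is immediate, since $\beta_{m+1}=1$.

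We can therefore fix a copy with
$$\beta_0\gamma^2+\sum_{\text{hub states }q}\beta_{j(q)}\|\theta_{k_0,q}-\ell_{k_0,q}\|^2\le\frac{D^2+1}{16D^2}\le\frac14.\tag{4}$$
Prefix vectors with different $\alpha$ are orthogonal. By (4), Lemma 3(4) and the Cauchy–Schwarz inequality, every $z$ supported on the states of one hub satisfies
$$\|\Theta_{k_0}z\|\ge\frac12\Big(\sum_q|z_q|^2/\beta_{j(q)}\Big)^{1/2}.\tag{5}$$

**Step 2: full rank at marked cuts.** Let $k<k'$, where $k'$ is marked and $k$ is marked or equals $k_0$. For a word $w$ between them, let $\Theta_{k'}^w$ consist of the rows whose index ends in $w$. Expand $(\Pi_{k'}-\Pi_k)\phi$ using (3). Its norm is at most $\gamma$, so Lemma 3(3) gives
$$\|\Theta_{k'}^w-\Theta_kN(w)\|\le\gamma.\tag{6}$$

Take $k=k_0$ and a unit vector $z$. Choose $q=(i,\alpha)$ with $|z_q|\ge1/D$.

- If $i$ is a hub, let $w$ stay in $i$. Then $N(w)z$ is the restriction of $z$ to that hub, and $\beta_{j(q)}\le T^m$.
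- Otherwise put $a=a(\alpha)$. Let $w$ stay in $s_a$, load coordinate $i$ of the token present at $k'$, and stay there. Then $N(w)z$ is supported on $s_a$. Its entry at $(s_a,\alpha)$ is $(KT^a)^{-1/2}z_q$, and $\beta_{a+1}=T^{m-a}$.

In both cases, (5) gives $\|\Theta_{k_0}N(w)z\|\ge(KT^m)^{-1/2}/(2D)$. By (4), $\gamma\le\frac12T^{-(m+1)/2}$. For $T\ge4D^2K$, (6) now shows that the least singular value of $\Theta_{k'}$ is at least
$$\sigma=(KT^m)^{-1/2}/(4D).$$
Put $\eta=2D\sqrt{K/T}$, so that $\gamma/\sigma\le\eta$. By the choice of $T/K$, this is an arbitrarily small constant.

**Step 3: the cores reproduce the target matrices.** At a marked cut, let $\tilde r_{k,q}$ be the basis dual to the real vectors $r_{k,q}$ in their span. Put $S_{k,q}=\sum_y\tilde r_{k,q}(y)A(y)$. Then
$$\theta_{k,q}(x)=\operatorname{tr}\big(A(x)S_{k,q}\big).$$
The $D^2$ columns of $\Theta_k$ are independent, so the $S_{k,q}$ form a basis of $\mathbb C^{D\times D}$.

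For any $D\times D$ matrix $Y$, define its coordinate matrix $[Y]_{k,k'}$ by
$$YS_{k',q'}=\sum_q\big([Y]_{k,k'}\big)_{qq'}S_{k,q}.$$
This notation is linear and satisfies $[YY']_{k,k''}=[Y]_{k,k'}[Y']_{k',k''}$. Since $\Theta_{k'}^w=\Theta_k[A(w)]_{k,k'}$, (6) gives
$$\big\|[A(w)]_{k,k'}-N(w)\big\|\le\eta.\tag{7}$$

**Step 4: recovering the cells.** Number the cells $1,2,\dots$. Let $k$ be a checkpoint whose sweep ends at $k^+$, and let $w_b$ be the sweep word reporting cell $b$. Put $Y_0=\sum_bA(w_b)$ and $Y_1=\sum_b b\,A(w_b)$.

By (7), $[Y_0]_{k,k^+}=I+O(\eta)$, so $Y_0$ is invertible. The matrix $Z=Y_1Y_0^{-1}$ satisfies
$$[Z]_{k,k}=\sum_b b\,(P_b\otimes I)+O(\eta).$$
The map $Y\mapsto[Y]_{k,k}$ is similar to $Y\mapsto Y\otimes I_D$. Let $\pi_{k,b}$ be the Riesz projection of $Z$ for the circle of radius $1/2$ about $b$. Integrating the resolvent gives
$$[\pi_{k,b}]_{k,k}=P_b\otimes I+O(\eta).\tag{8}$$
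Taking traces shows that the rank of $\pi_{k,b}$ is the dimension $d_b$ of the cell. Factor $\pi_{k,b}=\zeta_{k,b}\xi_{k,b}$, where $\zeta_{k,b}$ has $d_b$ orthonormal columns and $\xi_{k,b}\zeta_{k,b}=I$.

**Step 5: constructing frames.** Fix a colour $a$, and let $k_*$ be the last checkpoint. Write $\zeta_*,\xi_*$ for the factors of $\pi_{k_*,t_a}$.

Suppose register $b$ holds an original vertex at checkpoint $k$. For each coordinate $i$ of $b$, let $w_i$ be the word from $k$ to $k_*$ that stays in $b$, dumps $i$ in colour $a$, and then stays in $t_a$. Define $G_a(k,b)$ to have the columns $\xi_{k,b}A(w_i)\zeta_*$.

Let $V_{k,b}$ be the linear map sending $g\in\mathbb C^{d_b}$ to column $(t_a,a)$ of $[\zeta_{k,b}\,g\,\xi_*]_{k,k_*}$. Let $J_b$ embed $\mathbb C^{d_b}$ into the states of cell $b$ with $\alpha=a$. Applying (7) and (8) to $\pi_{k,b}A(w_i)\pi_{k_*,t_a}$ gives
$$V_{k,b}G_a(k,b)=J_b+O(\eta).\tag{9}$$
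In particular, $G_a(k,b)$ is invertible.

Now let $b'$ hold an original vertex at a later checkpoint $k'$. Let $w$ run from $k$ to $k'$ with $\|N(w)\|\le10$, and put
$$Y=\xi_{k,b}A(w)\zeta_{k',b'}.$$
This matrix does not depend on $a$. By multiplicativity,
$$V_{k,b}Y=[\pi_{k,b}]_{k,k}[A(w)]_{k,k'}V_{k',b'}.$$
Multiplying on the right by $G_a(k',b')$ and using (7)–(9), we obtain
$$\big(J_b+O(\eta)\big)\,G_a(k,b)^{-1}YG_a(k',b')=J_bN^a(w)_{bb'}+O(\eta).$$
Since $J_b$ is an isometry,
$$G_a(k,b)^{-1}YG_a(k',b')=N^a(w)_{bb'}+O(\eta).\tag{10}$$

For an original vertex $v$, let $G_a(v)$ be its frame at the first checkpoint where it is present. Let $Y_{v,k}$ be the matrix $Y$ of the word that stays at $v$ from there to checkpoint $k$. It is the identity if the two checkpoints coincide.

An edge $e:u\to v$ is executed between consecutive checkpoints $k,k'$. Let $Y_e$ belong to the word that takes this jump, and put
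$$M_e=Y_{u,k}\,Y_e\,Y_{v,k'}^{-1}.$$
Three applications of (10) show that the inverse exists and that, for every $a$,
$$G_a(u)^{-1}M_eG_a(v)=\mathbf 1[a=a(e)]N_e+O(\eta).$$
The hidden constant depends only on $D$. For large $T/K$, this is a $\delta_0$-realization.

**Step 6: size of the frames.** If $\phi$ is $\kappa$-conditioned, take contractive cores and put a scalar of modulus at most $\kappa\|\phi\|=O(\kappa)$ into the first one. Every stretch of contractive cores satisfies $\sum_wA(w)A(w)^*\preceq I$. Since $\|\tilde r_{k,q}\|\le1$, we get $\|S_{k,q}\|=O(1)$. Also,
$$\sigma\|z\|\le\|\Theta_kz\|\le O(\kappa)\Big\|\sum_qz_qS_{k,q}\Big\|.$$
Hence $\|Y\|$ and $\|[Y]_{k,k'}\|$ differ by at most a factor $\Lambda=O(\kappa/\sigma)=O(n\kappa)$.

By (8), $\|\xi_{k,b}\|=\|\pi_{k,b}\|\le2\Lambda$. A scalar frame $G$ therefore has $|G|\le2\Lambda$. By (9), $\|\zeta_{k,b}G\xi_*\|\ge1/(2\Lambda)$, so $|G|\ge1/(4\Lambda^2)$. ∎

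## Appendix B: Proof of Lemmas 1 and 2

### A. Comparisons

For a one-dimensional vertex $v$, put $f_{ac}(v)=\log_2|G_a(v)/G_c(v)|$. A *comparison* $u\prec_{ac}v$ consists of a fresh one-dimensional vertex $w$, a colour-$a$ edge $u\to w$, and a colour-$c$ edge $v\to w$. Both labels are $1$.

**Lemma 4.** *In a $\frac13$-realization, the comparison forces $f_{ac}(u)+2\le f_{ac}(v)$. Conversely, suppose positive frames of height at most $\Gamma$ at $u,v$ satisfy $f_{ac}(u)+2\log_2\tau\le f_{ac}(v)$, where $\tau\ge1$. Then the comparison has a real $(1/\tau)$-realization of height $(\Gamma\tau)^{O(1)}$ extending them.*

*Proof.* The first edge has modulus at least $2/3$ in colour $a$ and at most $1/3$ in colour $c$. Hence $f_{ac}(w)\ge f_{ac}(u)+1$. In the same way, $f_{ac}(v)\ge f_{ac}(w)+1$.

For the converse, take $G_c(w)=1$ and $G_a(w)=\tau G_a(u)/G_c(u)$. Set the other frames at $w$ to $1/(\tau\Gamma^2)$. The choices $M_{u\to w}=G_c(u)/\tau$ and $M_{v\to w}=G_c(v)$ then satisfy all conditions. ∎

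### B. Proof of Lemma 2

Keep one vertex $o$ throughout. Put $X(v)=f_{12}(v)-f_{12}(o)$ and $Y(v)=f_{23}(v)-f_{23}(o)$. Their sum is $Z(v)=f_{13}(v)-f_{13}(o)$. Comparisons can thus impose strict inequalities between values of $X$, of $Y$, or of $Z$.

Impose $X(v_0)>0$. Given $v=v_j$, introduce $p,q,r$ and $v'=v_{j+1}$ with
$$\begin{aligned}
X(p)&>X(v),& Y(p)&>0,& Z(q)&>Z(p),& X(q)&<0,\\
Y(r)&>Y(q),& X(r)&>X(v),& Z(v')&>Z(r),& Y(v')&<0.
\end{aligned}$$
The first line gives $Y(q)>X(v)$, and the second then gives $X(v')>2X(v)$. By Lemma 4, $X(v_0)\ge2$, so $X(v_L)\ge2^L$. This quantity is a signed sum of four logarithms of frames, which proves the lower bound.

The inequalities have an integer solution. Start with $(X,Y)(v_0)=(1,0)$. If $X(v)=t$, give $p,q,r,v'$ the coordinates
$$(t+1,\,1),\quad(-1,\,t+4),\quad(t+1,\,t+5),\quad(2t+8,\,-1).$$
Take $(G_1,G_2,G_3)=(\tau^{2X},1,\tau^{-2Y})$. Lemma 4 extends this to a $(1/\tau)$-realization for every $\tau\ge1$. Only boundedly many vertices are needed at a time, and every directed walk has at most one edge. ∎

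### C. An Arithmetic System

We use equations of the forms $x=y$, $x+y=1$ and $xy=z$, on distinct variables. A repeated variable is handled by first copying it. Each variable has a rational *nominal value* in $[1/4,1]$. Confining variables to small ranges is a standard device in real algebraic reductions [18]. A variable is *live* from its first equation to its last.

**Lemma 5.** *A PARTITION instance of large length $B$ can be mapped in polynomial time to a list of $O(B)$ equations, with boundedly many variables live at once. A Yes instance has a real solution within $O(2^{-B})$ of the nominal values. For a No instance, no complex assignment within $1/10$ of them satisfies every equation up to $2^{-C_1B}$, where $C_1$ is an absolute integer constant.*

*Proof.* The instance asks whether $\sum_{i=1}^s\pm a_i=0$ for some choice of signs, where the $a_i$ are positive integers with $\sum_ia_i\le2^B$. Impose
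$$g_0+g_0=1,\qquad g_j^2=g_{j-1}\quad(1\le j\le2B).$$
The nominal value of $g_j$ approximates $2^{-2^{-j}}$ within $2^{-B}$. Write $g=g_{2B}$ and impose $p_0=g$.

For each $i$, compute $v=g^{a_i}$ by repeated squaring and multiplication. Then impose, with fresh variables,
$$u+u'=1,\quad uv=u',\quad uu'=t,\quad y+y'=1,\quad yy'=t,\quad yr=y',\quad p_{i-1}r=p_i.$$
Finally impose $p_s=g$. The nominal values are $1/2$ for $u,u',y,y'$, and $1/4$ for $t$. They are $1$ for the computed powers of $g$, for $r$, and for the $p_i$.

The equations say that $y\in\{u,u'\}$, and hence that $r=g^{\pm a_i}$. A partition therefore gives a real solution. It is within $O(2^{-B})$ of the nominal values, because $g^k=1+O(2^{-B})$ for $|k|\le2^B$.

Conversely, suppose an assignment within $1/10$ of the nominal values has residuals at most $\eta\le1$. Denote assigned values by hats and exact values by plain letters. Each step that determines $g_j$, a power of $g$, or $u,u',t$ increases the error by at most a constant factor. For the square roots, this follows from $|\hat g_j+g_j|\ge1$. All these errors are thus $2^{O(B)}\eta$.

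It follows that $|(\hat y-u)(\hat y-u')|\le2^{O(B)}\eta$. So $\hat y$ is within $2^{O(B)}\sqrt\eta$ of $u$ or $u'$. Propagating this error through $r$ and the $p_i$ gives
$$|g^k-1|\le2^{O(B)}\sqrt\eta\qquad\text{for some }k=\textstyle\sum_i\pm a_i.$$
For a No instance $k\ne0$, and the left side is at least $1-g\ge2^{-2B-1}$. This is impossible for $\eta=2^{-C_1B}$ with $C_1$ large. ∎

### D. Proof of Lemma 1

We encode arithmetic by cross ratios, in the tradition of von Staudt and Mnëv [17].

**Construction.** Assign each variable $x$ a group $j(x)$, so that simultaneously live variables have different groups. Boundedly many groups suffice. The colours are the pairs $(j,i)$ with $i\in[4]$, together with a reference colour $m$. For each colour $c\ne m$, keep one-dimensional vertices $\mathrm{src}_c$ and $\mathrm{snk}_c$ throughout.

Each equation has a list of formal points, and each of its variables has a quadruple of these points.

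| Equation | Points | Quadruple of $x$ | Quadruple of $y$ | Quadruple of $z$ |
|---|---|---|---|---|
| $x=y$ | $\infty,0,1,x$ | $(\infty,0,1,x)$ | $(\infty,0,1,x)$ | |
| $x+y=1$ | $\infty,0,1,x$ | $(\infty,0,1,x)$ | $(\infty,1,0,x)$ | |
| $xy=z$ | $\infty,0,1,x,z$ | $(\infty,0,1,x)$ | $(\infty,0,x,z)$ | $(\infty,0,1,z)$ |

The following *main edges* all have colour $m$. Their labels are evaluated at the nominal values.

- Each variable $x$ has a two-dimensional vertex $Y_x$. Its four edges to $\mathrm{snk}_{(j(x),i)}$, $i\in[4]$, have labels $(0,1)^\top$, $(1,0)^\top$, $(1,-1)^\top$ and $(1,-x)^\top$.
- Each equation has a two-dimensional vertex $X$, and a one-dimensional vertex $Z_t$ for each of its points. The edge $Z_t\to X$ has label $(t,1)$, or $(1,0)$ if $t=\infty$.
- For each variable $x$ of the equation, with quadruple $(t_1,\dots,t_4)$, add edges $\mathrm{src}_{(j(x),i)}\to Z_{t_i}$ with label $1$. Add also an edge $X\to Y_x$, labelled by the matrix that sends the row $(t,1)$ to $\big(\frac{t-t_2}{t_3-t_2},1\big)$.

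Put $L=C_1B$. For each $c\ne m$, add a chain of comparisons
$$\mathrm{src}_c=U_0\prec_{cm}U_1\prec_{cm}\cdots\prec_{cm}U_L=\mathrm{snk}_c.$$
All labels have norm at most $10$, and directed walks have at most five edges. Keeping $Y_x$ only while $x$ is live gives bounded width and $\Theta(B)$ instructions.

**Yes instances.** On main edges, let $M_e$ be the label evaluated at the exact solution. Take $G_m=I$ everywhere. The errors in colour $m$ on these edges are $O(2^{-B})$.

The variables of one equation have different groups. A main path from $\mathrm{src}_c$ to $\mathrm{snk}_c$ therefore pairs the $i$th point of a variable's quadruple with the $i$th column of that same variable. Its product is zero.

Fix $c\ne m$. At a main vertex $v$, let $Q_v$ project orthogonally onto the span of the row vectors obtained along main paths from $\mathrm{src}_c$ to $v$. Thus $Q_{\mathrm{src}_c}=1$ and $Q_{\mathrm{snk}_c}=0$. On each main edge $e:u\to v$, we have $Q_uM_e(I-Q_v)=0$.

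Give the vertex types $\mathrm{src},Z,X,Y,\mathrm{snk}$ the depths $0,1,2,3,4$. Put $\tau=2^B$, $\Lambda=\tau^{2L+4}$ and
$$G_c(v)=\tau^{-\operatorname{depth}(v)}\big(\Lambda^{-1}Q_v+I-Q_v\big).$$
On every main edge,
$$G_c(u)^{-1}M_eG_c(v)=\tau^{-1}\Big(Q_uM_eQ_v+\Lambda^{-1}(I-Q_u)M_eQ_v+(I-Q_u)M_e(I-Q_v)\Big),$$
which has norm $O(2^{-B})$.

On the chain of colour $c$, put $G_c(U_j)=\tau^{2j}/\Lambda$. This agrees with the values at both ends. Set the other frames of its interior vertices to $1$. Lemma 4 completes the realization, whose height is $\tau^{O(L)}=2^{O(B^2)}$.

**No instances.** Suppose a $\delta_0$-realization exists, where $\delta_0\le1/3$ is a small absolute constant. Changing bases at the vertices, we may assume $G_m=I$. Then $\|M_e-N_e\|\le\delta_0$ on main edges.

By Lemma 4, $|G_c(\mathrm{src}_c)|\le4^{-L}|G_c(\mathrm{snk}_c)|$. Let a main path from $\mathrm{src}_c$ to $\mathrm{snk}_c$ have product $\mu$. Multiplying its four colour-$c$ conditions gives $|G_c(\mathrm{src}_c)^{-1}\mu\,G_c(\mathrm{snk}_c)|\le\delta_0^4$. Hence
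$$|\mu|\le4^{-L}.\tag{11}$$

For row vectors $v_i\in\mathbb C^2$, write $[ij]=\det(v_i;v_j)$ and
$$\operatorname{cr}(v_1,v_2,v_3,v_4)=\frac{[42]\,[31]}{[41]\,[32]}.$$
This is invariant under rescaling each vector and under a common invertible linear map. On $(\infty,t_2,t_3,t_4)$ it equals $(t_4-t_2)/(t_3-t_2)$.

For a variable $x$, choose unit rows $y_1,\dots,y_4$ annihilated by the matrices $M_e$ on the four edges leaving $Y_x$. Define $\hat x=\operatorname{cr}(y_1,\dots,y_4)$. The denominators are bounded away from zero, so $\hat x$ is within $O(\delta_0)$ of the nominal value.

Consider an equation containing $x$, and put $v_t=M_{Z_t\to X}$. The matrix $M_{X\to Y_x}$ is invertible, and the rows $v_{t_i}M_{X\to Y_x}$ have norms bounded below. By (11), each of these rows is within $O(4^{-L})$ of a multiple of $y_i$. Therefore
$$\operatorname{cr}(v_{t_1},v_{t_2},v_{t_3},v_{t_4})=\hat x+O(4^{-L}).$$

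The cross ratios on the left satisfy the equation exactly. For $x=y$ this is immediate. For the other two forms it follows from the identities
$$\operatorname{cr}(v_1,v_2,v_3,v_4)+\operatorname{cr}(v_1,v_3,v_2,v_4)=1,$$
$$\operatorname{cr}(v_1,v_2,v_3,v_4)\operatorname{cr}(v_1,v_2,v_4,v_5)=\operatorname{cr}(v_1,v_2,v_3,v_5).$$
The values $\hat x$ thus satisfy every equation up to $O(4^{-L})$. For small $\delta_0$ and large $B$, this contradicts Lemma 5. ∎

## Appendix C: Proof of Theorems 1–3

Let $D_0$ be the larger of the two values of $4m+3h$ in Lemmas 1 and 2.

*Proof of Theorem 1.* Apply Theorem 4 to the diagram of Lemma 1. Then $\Omega(B)\le n\le B^{O(1)}$.

For a Yes instance, part (a) gives a real ring within $\operatorname{poly}(n)2^{-B}$ of $\psi$, with core entries of modulus $2^{\operatorname{poly}(n)}$. Rounding them to $\operatorname{poly}(n)$ bits changes the ring by at most $2^{-B}$. For a small $c>0$ and large $B$, the total error is at most $2^{-n^c}\|\psi\|$.

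For a No instance, part (b) shows that every ring is at distance greater than $1/(4D)\ge\|\psi\|/(6D^2)$. Since PARTITION is NP-hard, the theorem follows. ∎

*Proof of Theorem 2.* Take an instance $\psi$ of Theorem 1 and append polynomially many qubits in state $|0\rangle$. In the Yes case, extend the ring by the contractive cores $A(0)=I$, $A(1)=0$. By Remark 1, enough padding makes this ring satisfy both promises of the theorem. The error remains superpolynomially small. The No case is preserved, because fixing the new indices to $0$ turns any ring into a ring on the original sites.

A train of constant rank can be prepared to exponential accuracy by a polynomial-size quantum circuit [19]. Run the learner on copies of $\psi/\|\psi\|$, stopping it at its time bound. If it outputs a nonzero ring $\phi$, compute $F(\phi,\psi)$ exactly by multiplying transfer matrices. Accept if this fidelity exceeds $1-1/(36D^4)$.

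In the No case we never accept, because $\mathrm{TR}_D$ is closed under scaling. In the Yes case, the learner's entire input is within trace distance $o(1)$ of copies of a promised ring. With probability at least $2/3-o(1)$, its output has fidelity at least $1-\varepsilon_D-o(1)$ with $\psi$, and we accept. Hence $\mathsf{NP}\subseteq\mathsf{BQP}$. ∎

*Proof of Theorem 3.* Apply Theorem 4, with $\delta_0=1/3$, to the diagram of Lemma 2. This gives a train $\psi_0$ of order $n\le L^{O(1)}$. By part (a), $\psi_0$ is a limit of rings.

Choose a ring $\psi$ so close to $\psi_0$ that $F(\phi,\psi)\ge1-\varepsilon_D$ implies $F(\phi,\psi_0)\ge1-1/(36D^4)$. A multiple of any such ring $\phi$ is within $1/(4D)$ of $\psi_0$. If $\phi$ is $\kappa$-conditioned, part (b) and Lemma 2 give
$$C\log_2(n\kappa)\ge2^L/4.$$
This proves the bound on $\kappa$. Remark 1 gives the bound on the number of bits. ∎

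## Appendix D: Proof of Theorem 5

Constants in this appendix may depend on $D$ and $\varepsilon$. We use the following consequence of [7].

**Lemma 6 ([7, Theorems 2.2 and 2.4, Secs. 2.2 and 2.5]).** *From $\operatorname{poly}(n)$ copies of $\rho$ one can compute, in polynomial time, $O(1)$ trains $v_j$ of rank $O(1)$ and norm at most $1$. With probability at least $2/3$, every unit train $\phi$ of rank $D^2$ satisfies*
$$\Big|\langle\phi|\rho|\phi\rangle-\sum_j|\langle v_j,\phi\rangle|^2\Big|\le\varepsilon/4.$$

Indeed, Theorem 2.2 of [7] compresses $\rho$ to the span of $O(1)$ explicit states while nearly preserving these scores. Estimating and diagonalizing the compression gives the $v_j$. Theorem 2.4 of [7] lowers their ranks while nearly preserving their overlaps with every such $\phi$.

Write each $v_j$ as a ring with contractive cores $B^{(j)}$, using its canonical form. For contractive cores $A_1,\dots,A_k$, define their *signature* to be the tuple
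$$\sum_xA(x)\otimes\overline{A(x)},\qquad\Big(\sum_xA(x)\otimes\overline{B^{(j)}(x)}\Big)_j,\qquad x\in\{0,1\}^k.$$
Each component is a product of single-site transfer matrices. By contractivity and the Cauchy–Schwarz inequality, the product over any interval has norm $O(1)$. At $k=n$, the traces of the components are $\|\phi\|^2$ and $\langle v_j,\phi\rangle$.

Put $\eta=c/(n\kappa^2)$ for a small constant $c>0$. Fix a rational $\eta$-net of the contractive cores and a grid of side $\eta$ on the signatures. The algorithm has three steps.

1. Start with the empty prefix.
2. For $k=1,\dots,n$, extend each stored prefix by each core in the net. Keep one prefix in every occupied grid cell.
3. Among the completed rings with $\|\phi\|^2\ge1/(2\kappa^2)$, return one that maximizes $\sum_j|\langle v_j,\phi\rangle|^2/\|\phi\|^2$.

Let $A^\circ$ be contractive cores of a competing ring with norm at least $1/\kappa$. We claim that some stored prefix of length $k$, completed by $A^\circ_{k+1},\dots,A^\circ_n$, has final signature within $O(k\eta)$ of that of $A^\circ$. For the induction step, replace $A^\circ_{k+1}$ by a nearby core in the net. Then replace the extended prefix by the stored one in its grid cell. Each replacement changes the final signature by $O(\eta)$, because all interval products are bounded.

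At $k=n$, the squared norm and the overlaps have therefore changed by $O(c/\kappa^2)$. For small $c$, this stored ring passes the test in step 3, and its objective is within $\varepsilon/2$ of that of the competing ring. Lemma 6 adds an error of at most $\varepsilon/2$.

The net and the occupied grid both have size $\eta^{-O(1)}$. Since all interval products are bounded, $O(\log(n\kappa))$ bits of precision suffice. The total running time is $\operatorname{poly}(n,\kappa)$. ∎
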